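\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\def\XX{\mathbb X}\def\BB{\mathbb B}\def\MM{\mathbb M}\def\EE{\mathbb E}
\def\G{\mathcal G}\def\D{\mathcal D}\def\T{\mathcal T}
\def\bS{\mathbf S}\def\bR{\mathbf R}
\def\ls{\lesssim}\def\gs{\gtrsim}\def\eps{\varepsilon}
\def\Prob{\mathsf{Prob}}\def\err{\mathsf{err}}
\DeclareMathOperator{\dist}{dist}

\title{Separation of touching classes in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
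\maketitle

\begin{abstract}
Mhaskar and O'Dowd classify data in a compact metric space by estimating the support of the data measure, splitting the estimate into separated sets, and asking for one label in each. Their main theorem requires the overlap of the classes to be so small that the support must be disconnected. We remove this requirement. With the same order of unlabeled samples, we separate classes with an overlap of any size, and bound the number of labels by an integral of the overlap over all scales. A second theorem allows noisy labels and classes with arbitrarily many components. For a range of power bounds on the overlap, we prove that it is minimax optimal for every Ahlfors regular data measure. In particular, for the full class of box-counting boundaries in $[0,1]^d$, the optimal error after $Q$ queries has exact order $Q^{-1/(d-1)}$ if $d\ge3$, and $(\log Q)^2/Q$ if $d=2$.
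\end{abstract}

\section{Introduction}\label{sec:intro}

In active learning, one receives independent samples $x_1,\dots,x_M$ from an \textbf{unknown} probability measure $\mu$. Each has a hidden label, which can be bought from an oracle. The aim is to classify the support $\XX$ of $\mu$ while buying few labels.

Cloninger and Mhaskar \cite{CM}, and Mhaskar and O'Dowd \cite{MO}, treat this as a problem of separating supports. Suppose that balls of radius $r$ centered in $\XX$ have measure comparable to $r^\alpha$, and that the classes are $2\eta$ apart after a remainder set is deleted. The main theorem of \cite{MO} gives $\eta$-separated sets, one containing each trimmed class, provided that the remainder has measure at most a small multiple of $\eta^\alpha$. This is the measure of a \textbf{single ball} of radius $\eta$. Two regions of $[0,1]^d$ with a common boundary need a remainder of measure about $\eta$, which is the measure of $\eta^{1-d}$ such balls.

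Our main result, Theorem~\ref{thm:exact}, puts no restriction on the remainder. Let $\omega_*(r)$ be the least measure of a remainder at separation $2r$. The theorem gives $\eta$-separated sets that contain every sufficiently heavy connected piece of the trimmed classes. Apart from the labels needed to hit each piece once, the expected number of queries is at most a constant times
\[
\int_\eta^\infty\frac{\omega_*(r)}{r^\alpha}\,\frac{dr}{r}.
\]
Thus the cost is a bounded number of labels for each ball's worth of overlap at each scale. Theorem~\ref{thm:noisy} deals with noisy labels and with classes that need not have any heavy pieces, and Theorem~\ref{thm:minimax} shows that its rates are optimal.

Our contributions are the following.
\begin{itemize}
\item We extend \cite[Theorem~5.2]{MO} to overlaps of arbitrary measure, with no increase in the order of the sample size. The sets of that theorem are recovered as a special case.
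\item We assume no smoothness of the class boundaries and no structure on the space other than the metric. The algorithms are not told $\alpha$, the overlap, or the number of classes.
\item We determine the minimax error up to constants, including its dependence on the noise level. The lower bound holds for each fixed detectable measure.
\item For box-counting boundaries in dimension $d\ge3$, we remove both the logarithmic losses and the extra geometric hypotheses of earlier upper bounds. For $d=2$, we show that the rate $1/Q$ fails by exactly two logarithms.
\end{itemize}

Section~\ref{sec:related} compares these results with the literature, and Section~\ref{sec:touch} explains what changes when classes touch. Definitions are collected in Section~\ref{sec:background}. The theorems are stated in Section~\ref{sec:main}, the algorithms in Section~\ref{sec:alg}, and the proofs occupy Section~\ref{sec:proofs}.

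\section{Related works}\label{sec:related}

The closest work is \cite{MO} (see also \cite{OD}), which carries the Euclidean theory of \cite{CM} over to compact metric spaces. We keep its setting and its assumption on $\mu$, and go beyond it in three ways.
\begin{enumerate}
\item The support may be connected, so that classes may cross or share a boundary.
\item Labels may be noisy, and may be arbitrary on the overlap.
\item Convergence of the F-score is replaced by a rate, and the error rates come with matching lower bounds.
\end{enumerate}
The other relevant results fall into three groups.

\medskip\noindent\textbf{Graph-based algorithms:}
Consider a cut with $B$ boundary vertices in a graph with $N$ vertices. Once every component has been hit, the bisection method of Afshani et al.\ \cite{Af} finds the cut with about $B\log(N/B)$ queries. For the $S^2$ algorithm of Dasarathy, Nowak and Zhu \cite[Theorem~1]{DNZ}, the cost per boundary vertex is about $\log\kappa$, where $\kappa$ measures how scattered the cut edges are. If $\omega_*(r)$ has order $r^\gamma$ with $\gamma<\alpha$, then $B$ can have order $\eta^{\gamma-\alpha}$ in a neighborhood graph at scale $\eta$. Our integral is $O(\eta^{\gamma-\alpha})$ whatever the value of $\kappa$. The graph bounds involve only one scale, and so they can be smaller than ours when the overlap is tiny at scale $\eta$ and large at coarser scales. Recently, Bressan et al.\ \cite{Br} obtained approximate recovery under a vertex expansion hypothesis, which we do not need.

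\medskip\noindent\textbf{Boundary estimation:}
For a boundary in $[0,1]^d$ that is the graph of a Lipschitz function, and bounded noise, Castro and Nowak \cite{CN} prove the lower bound $Q^{-1/(d-1)}$ and the upper bound $(Q/\log Q)^{-1/(d-1)}$. Korostelev \cite{Ko} had earlier found optimal designs for Lipschitz graphs in the plane. For the much larger class of box-counting boundaries, the upper bounds known to us need further hypotheses and lose at least a logarithm. Castro, Willett and Nowak \cite{CWN}, working in a regression model, exclude cusps. The result in \cite{DNZ} has assumptions on the connected components. The rates of Dasgupta and Freund \cite{DF} require each point to lie in a ball of fixed measure contained in its class. Corollary~\ref{cor:box} gives the exact order for the whole class. For $d=2$ this order is slower than the rates known for such subclasses, and our lower bound shows that it has to be.

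\medskip\noindent\textbf{Hierarchical sampling:}
The idea of testing a cell of a hierarchical partition, and splitting it if its labels disagree, is due to Dasgupta and Hsu \cite{DH}. It is analyzed in \cite{UWB,KUB}, for more general data measures than ours. Our function $\omega$ below is essentially the probabilistic Lipschitzness used in \cite{UWB}. Those analyses test every cell to the final accuracy. We let the effort depend on the size of the cell, and this yields the optimal rates.

\medskip
Several of our tools are borrowed. The cells are a data-based version of Christ's cubes \cite{Ch}. Lemma~\ref{lem:closure} adapts the amortized bound of Binev, Dahmen and DeVore \cite{BDD} for the completion of finite element meshes. Random walk tests are a standard way to handle noisy answers; see \cite{FRPU}. The lower bound uses Assouad's method \cite{Ts} and balls with thin boundaries, as in \cite{To}.

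\section{Touching classes}\label{sec:touch}

We recall \cite[Theorems~5.1 and~5.2]{MO}. From $M\gs n^\alpha\log n$ samples, one forms the set $\G_n(\Theta)$ on which a localized kernel estimator of degree $n$ exceeds a relative threshold $\Theta$. With high probability, this set contains $\XX$ and lies within $r(\Theta)/n$ of it, where $r(\Theta)$ does not depend on $n$. Suppose that $n\gs r(\Theta)/\eta$, and that $\XX$ consists of $K$ sets at mutual distance at least $2\eta$ and a remainder of measure $\ls\Theta n^{-\alpha}$. Then the $r(\Theta)/n$-neighborhoods of the $K$ sets cut $\G_n(\Theta)$ into $K$ parts at mutual distance at least $\eta$.

These parts cover $\XX$. Hence, whenever the theorem applies, \textbf{all of} $\XX$, including the remainder, is a union of $K$ sets that are $\eta$ apart. In particular, it never applies to two classes with a connected union. A better support estimator cannot repair this, since the uniform measure on a cube carries no information about a class boundary. The question is how many labels are needed.

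\begin{example}\label{ex:curves}
Let $\mu$ be normalized arclength on a circle and an ellipse that cross transversally, each curve being one class. This is the example of \cite[Section~7.1]{MO} without the added noise. The support is connected, $\alpha=1$, and $\omega_*(r)\ls r$. Theorem~\ref{thm:exact} shows that $O(\log(1/\eta))$ labels classify every point outside $O(\eta)$-neighborhoods of the crossings. \qed
\end{example}

\begin{example}\label{ex:sqrt}
The following heuristic motivates our second algorithm. Testing a cell of measure $v$ at $s$ random points can overlook a foreign class of measure about $v/s$. For a fixed total $\sum s$, the sum $\sum v/s$ over the tested cells is least when $s$ is proportional to $\sqrt v$. So a cell made of $N$ smallest cells should be tested in $\sqrt N$ of them. \qed
\end{example}

\section{Background}\label{sec:background}

Throughout, $(\MM,\rho)$ is a compact metric space of diameter at most $\pi$, and $\mu$ is a Borel probability measure with support $\XX$. We write $\BB(x,r)$ for a closed ball, and $\BB(A,r)=\{x\in\MM:\dist(x,A)\le r\}$. We always take $0<\eta\le1$ and put $\eps=\eta/100$.

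\medskip\noindent\textbf{The constant convention}\\
\textit{Positive constants $c,c_1,\dots$ may change from line to line. They depend only on $\alpha,\kappa_1,\kappa_2$ in Definition~\ref{def:det}, and on $\gamma$ and $A$ where these occur. We write $a\ls b$ or $b\gs a$ for $a\le cb$, and $a\sim b$ if both $a\ls b$ and $b\ls a$. In a hypothesis, $a\gs b$ asks for a sufficiently large constant.}

\subsection{Measures and classes}

\begin{definition}[\cite{CM,MO}]\label{def:det}
The measure $\mu$ is \textbf{detectable} with exponent $\alpha$ if there are $\kappa_1,\kappa_2>0$ with
\[
\mu(\BB(x,r))\le\kappa_1r^\alpha\quad(x\in\MM,\ r>0),\qquad
\mu(\BB(x,r))\ge\kappa_2r^\alpha\quad(x\in\XX,\ 0<r\le4).
\]
\end{definition}

This is Ahlfors regularity. Replacing $4$ by another radius changes only $\kappa_2$. We assume $\alpha>0$, since $\XX$ is finite if $\alpha=0$.

The classes are the sets $\XX_k=f^{-1}(k)$ for a Borel function $f:\XX\to\{1,\dots,K\}$.

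\begin{definition}
For $r>0$, the \textbf{cores} and the \textbf{overlap} at scale $r$ are
\[
\bS_{k,r}=\{x\in\XX_k:\dist(x,\XX\setminus\XX_k)\ge2r\},\qquad
\bR_r=\XX\setminus\bigcup_k\bS_{k,r}.
\]
We put $\omega(r)=\mu(\bR_r)$. A Borel set $E$ is a \textbf{remainder} at scale $r$ if any two points of $\XX\setminus E$ in different classes are at least $2r$ apart. The infimum of $\mu(E)$ over these sets is $\omega_*(r)$.
\end{definition}

Both functions are nondecreasing, and $\omega_*\le\omega$. If the separated sets of a fine structure in the sense of \cite{MO} each lie in one class, then its leftover set is a remainder. Its measure is therefore an upper bound for $\omega_*$.

Two points of a set are in the same \textbf{piece} of that set if they can be joined by a finite chain in the set with steps of length at most $\eta$. Let $L_\eta$ be the number of pieces of $\XX$. If $\XX$ is connected, then $L_\eta=1$.

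The data are independent copies $(x_i,y_i)$, $i\le M$, of a pair $(x,y)$ in which $x$ has law $\mu$. A query reveals one $y_i$. The labels are \textbf{exact} if $y=f(x)$. They have \textbf{margin} $\tau\in(0,1]$ on a set if, for all $x$ in that set,
\[
\Prob(y=f(x)\mid x)\ge\Prob(y=k\mid x)+\tau,\qquad k\ne f(x).
\]

\subsection{Error and F-score}

For disjoint Borel sets $\G_1,\dots,\G_K$, we define
\[
\err=\sum_k\mu(\XX_k\setminus\G_k),\qquad
\mathcal F=\frac{1}{\mu(\bigcup_k\G_k)}\sum_k\mu(\G_k)\max_l\frac{2\mu(\G_k\cap\XX_l)}{\mu(\G_k)+\mu(\XX_l)},
\]
with $0/0=0$. The latter is the F-score of \cite{CM,MO}, measured against the full classes. We have $\sum_k\mu(\G_k\triangle\XX_k)\le2\,\err$ and $\mu(\bigcup_k\G_k)\ge1-\err$. Taking $l=k$ in the maximum therefore gives
\begin{equation}\label{eq:F}
1-\mathcal F\le\min\Big(1,\frac{2\,\err}{1-\err}\Big)\le3\,\err.
\end{equation}

\section{Main results}\label{sec:main}

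Both algorithms of Section~\ref{sec:alg} compute a classifier $\hat f$ on $\MM$ and a support estimate $\G$ which, with high probability, satisfies
\begin{equation}\label{eq:G}
\XX\subseteq\G\subseteq\BB(\XX,\eps).
\end{equation}
They return the sets
\begin{equation}\label{eq:Gk}
\G_k=\{x\in\G:\ \hat f(y)=k\text{ for all }y\in\G\text{ with }\rho(x,y)<\eta\}.
\end{equation}
The classifier does not depend on $\G$, and the proofs use no property of $\G$ except \eqref{eq:G}. So the kernel estimate $\G_n(\Theta)$ may be used as $\G$ whenever it satisfies \eqref{eq:G}.

Our first theorem gives the separation of classes with any overlap.

\begin{theorem}\label{thm:exact}
Let $\mu$ be detectable and the labels exact. Let $m\ge1$, $0<\delta<1$, and $M\gs\eta^{-\alpha}\log(2/(\eta\delta))$. The sets returned by Algorithm~\ref{alg:one} satisfy $\dist(\G_k,\G_l)\ge\eta$ for $k\ne l$, and the number $Q$ of queries satisfies
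\begin{equation}\label{eq:Q1}
\EE Q\ls L_\eta+m+\int_\eta^\infty\frac{\omega_*(r)}{r^{\alpha}}\frac{dr}{r}.
\end{equation}
\begin{enumerate}
\item[(a)] Let $0<\beta\le1$ and $m\gs\beta^{-1}\log(2/(\beta\delta))$. With probability at least $1-\delta$, \eqref{eq:G} holds, and $\G\cap\BB(P,\eps)\subseteq\G_k$ for every $k$ and every piece $P$ of $\bS_{k,\eta}$ with $\mu(P)\ge\beta$. If all pieces of the cores have measure at least $\beta$, then on this event
\begin{equation}\label{eq:incl}
\XX\cap\BB(\bS_{k,\eta},\eps)\subseteq\G_k\subseteq\BB(\bS_{k,\eta}\cup\bR_\eta,\eps),\qquad k=1,\dots,K.
\end{equation}
\item[(b)] Let $\omega(\eta)=0$ and $m=1$. With probability at least $1-\delta$, \eqref{eq:G} holds, $Q\le L_\eta$, and $\G_k=\G\cap\BB(\XX_k,\eps)$ for every $k$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the situation of \cite[Theorem~5.2]{MO}, take as classes the $K$ sets into which that theorem divides $\XX$. Then $\omega(\eta/2)=0$ by Section~\ref{sec:touch}. Part (b) at scale $\eta/2$, with $\G=\G_n(\Theta)$ and $n\ge200r(\Theta)/\eta$, returns exactly the sets of that theorem. It uses at most one label for each piece. \qed
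\end{remark}

\begin{remark}\label{rem:sharp}
The order of \eqref{eq:Q1} cannot be lowered in general. Let $\XX=[0,1]^d$, $d\ge2$, with Lebesgue measure and the maximum norm, and let $1/(10\eta)\ge4$ be an integer. Divide $[0,1]^{d-1}$ into $n=(10\eta)^{1-d}$ equal cubes. Let $g$ equal $1/2$ or $1/2+10\eta$ on each of them, and let the two classes be the regions below and above the graph of $g$. Both cores are connected and have measure at least $1/5$, and $\omega(r)\ls r$. So for $\delta=1/4$ we obtain \eqref{eq:incl} with $\EE Q\ls\eta^{1-d}$.

Conversely, the point at height $1/2+5\eta$ over the center of a cube lies in one core or the other according to the value of $g$ there. Thus disjoint sets containing the cores determine $g$. A procedure which identifies each of the $2^n$ functions $g$ with probability $1/2$ needs a budget of at least $n-1$ binary answers. By Markov's inequality, success with probability $3/4$ for all $g$ requires $\EE Q\ge(n-1)/4$ for some $g$. \qed
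\end{remark}

The second theorem allows noise and makes no reference to pieces. Its bounds involve
\[
D(\eta)=1+\int_\eta^\infty\frac{\omega(r)}{r^{\alpha/2}}\frac{dr}{r}.
\]

\begin{theorem}\label{thm:noisy}
Let $\mu$ be detectable, let the labels have margin $\tau$ on $\XX\setminus\bR_\eta$, and let $M\gs\tau^{-2}\eta^{-\alpha}\log(2/\eta)$. The sets returned by Algorithm~\ref{alg:two} satisfy $\dist(\G_k,\G_l)\ge\eta$ for $k\ne l$, and
\[
\EE\,\err\ls\eta^{\alpha/2}D(\eta),\qquad \EE(1-\mathcal F)\ls\eta^{\alpha/2}D(\eta).
\]
With probability at least $1-c\eta^{\alpha/2}$, the number of queries is $\ls\tau^{-2}\eta^{-\alpha/2}D(\eta)$.
\end{theorem}

Our last theorem shows that this exchange of labels for accuracy is the best possible. Fix $\mu$, $K\ge2$ and $\tau$, and put
\[
\mathcal E(Q)=\inf_{\hat f}\ \sup\ \EE\,\mu\{x\in\XX:\hat f(x)\ne f(x)\}.
\]
The supremum is over all $f$ with $\omega(r)\le Ar^\gamma$ for all $r>0$, and all label distributions with margin $\tau$ on $\XX$. The infimum is over all randomized procedures using at most $Q$ queries and any number of unlabeled samples.

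\begin{theorem}\label{thm:minimax}
Let $\mu$ be any detectable measure, $0<\gamma\le1$, and $\gamma<\alpha$. If $A$ is sufficiently large, then for all sufficiently large $q=\tau^2Q$,
\begin{equation}\label{eq:rates}
\mathcal E(Q)\sim
\begin{cases}
q^{-\gamma/(\alpha-\gamma)},&\alpha>2\gamma,\\
(\log q)^2/q,&\alpha=2\gamma,\\
1/q,&\alpha<2\gamma.
\end{cases}
\end{equation}
The upper bound holds for all $\gamma,A>0$. The lower bound holds even for procedures that know $\mu$ and may query any points of $\XX$, repeatedly and with independent answers.
\end{theorem}

Say that a Borel set $U\subseteq[0,1]^d$ is in the \textbf{box-counting class} with constant $A$ if, for every $r\le1$, its boundary relative to the cube can be covered by $Ar^{1-d}$ cubes of side $r$. When the classes are $U$ and its complement, $\bR_r$ is the open $2r$-neighborhood of this boundary. So the condition is equivalent to $\omega(r)\le Ar$, up to a factor depending on $d$ in the value of $A$. The case $\alpha=d$, $\gamma=1$ of Theorem~\ref{thm:minimax} now reads as follows.

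\begin{corollary}\label{cor:box}
For Lebesgue measure on $[0,1]^d$ and the box-counting class with a sufficiently large constant, the minimax error has order $q^{-1/(d-1)}$ if $d\ge3$ and $(\log q)^2/q$ if $d=2$, as $q=\tau^2Q\to\infty$.
\end{corollary}

\section{Algorithms}\label{sec:alg}

\subsection{Algorithm description}

Split the sample into two halves $\D'$ and $\D''$. The first is used to build cells, and only points of the second are queried. Let $r_j=4\cdot8^{-j}$, and let $J$ be the least integer with $r_J\le\eps$. Thus $\eta/800<r_J\le\eta/100$. We take $\G=\BB(\D',r_J)$.

Choose $V_0\subseteq V_1\subseteq\dots\subseteq V_J\subseteq\D'$, where $V_j$ is a maximal subset of $\D'$ with mutual distances greater than $r_j$. Send each point of $\MM$ to its nearest point in $V_J$, and each point of $V_{j+1}$ to its nearest point in $V_j$, breaking ties by index. The set of points of $\MM$ that arrive at $v\in V_j$ is the \textbf{cell} of \textbf{level} $j$ with center $v$. For this cell $C$ we write $v(C)=v$ and $r(C)=r_j$. Cells of different levels are regarded as different even if they are equal as sets. The cells form a tree whose root $\MM$ has level $0$. Those of level $J$ are called \textbf{finest}.

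Two finest cells are \textbf{neighbors} if their centers are at most $1.1\eta$ apart. This defines a graph $\Gamma$. Two disjoint cells are neighbors if they contain neighboring finest cells. The \textbf{representative} $z(C)$ is the first point of $\D''$ in $C$. It is also the representative of every descendant of $C$ that contains it.

\begin{algo}[exact labels; input $\eta,m$]\label{alg:one}
Let $j_0$ be the first level with at least $m$ cells, or $J$ if there is none.
\begin{enumerate}
\item Query the representatives of the cells of level $j_0$; call them \textbf{seeds}. In each component of $\Gamma$ without a seed, query the representative of one finest cell. If no component has received two different labels, let $\hat f$ equal on each component the label it received, and go to step 3.
\item Let $\mathcal P$ be the partition into cells of level $j_0$, where a cell $C$ carries the label $f(z(C))$. While $\mathcal P$ contains two neighbors with different labels that are not both finest, \textbf{split} the one of lower level (either one, in case of a tie). That is, replace it by its children and query their representatives. At the end, let $\hat f$ equal on each cell of $\mathcal P$ its label.
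\item Return the sets \eqref{eq:Gk}.
\end{enumerate}
\end{algo}

For noisy labels, put $b=\lceil17\tau^{-2}\rceil$ and $h=\lceil20\log(2|V_J|)\rceil$. In each finest cell $U$, divide the first $(h+1)b$ points of $\D''$ into consecutive blocks of size $b$. The most frequent label in block $i$ is the \textbf{vote} $W_{U,i}$, $0\le i\le h$. Ties are broken in favor of the smallest label. Reading a vote costs at most $b$ queries. Let $N(C)$ be the number of finest cells in $C$, and $s(C)=\lceil\sqrt{N(C)}\,\rceil$.

\begin{algo}[noisy labels; input $\eta,\tau$]\label{alg:two}
A cell $C$ is \textbf{tested} as follows, with $s=s(C)$.
\begin{enumerate}
\item Read $W_{U,0}$ for the first $s$ finest cells $U$ of $C$, in the order of their centers. Let $k$ be the most frequent of these votes.
\item Choose $s$ distinct finest cells of $C$ uniformly at random. For each such $U$ in turn, read $W_{U,1},W_{U,2},\dots$ until, among these, the votes for $k$ outnumber all the others together.
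\item \textbf{Reject} $C$ as soon as step 2 would need more than $h$ votes from one cell, or more than $4s$ votes in all. Otherwise \textbf{accept} $C$ with label $k$.
\end{enumerate}
Test the root, and test the children of every rejected cell. Let $\hat f$ equal on each accepted cell its label, and $1$ on each rejected finest cell. Return the sets \eqref{eq:Gk}.
\end{algo}

If some finest cell has too few points of $\D''$ to define its representative or its votes, the algorithm concerned makes no queries and takes $\hat f\equiv1$. No label is ever bought twice.

\subsection{Comparison with MASC}

Step 1 of Algorithm~\ref{alg:one} is the cautious rule of \cite{CM,MO}: a label is extended to a component if nothing contradicts it. When labels conflict, the MASC algorithm of \cite{MO} stops extending them and later uses nearest neighbors, a step not covered by the theorems there. Our algorithms use the conflict to decide where to query next.

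\section{Proofs}\label{sec:proofs}

The separation claimed in Theorems~\ref{thm:exact} and~\ref{thm:noisy} follows from \eqref{eq:Gk}. Indeed, if $x\in\G_k$, $y\in\G_l$ and $\rho(x,y)<\eta$, then $k=\hat f(y)=l$. For the other claims, we first study the cells and then take the three theorems in order.

\subsection{Cells}

We use two packing facts.
\begin{enumerate}
\item[(P1)] If $0<t\le4$ and $t\le\sigma$, a ball of radius $\sigma$ contains $\ls(\sigma/t)^\alpha$ points of $\XX$ with mutual distances greater than $t$.
\item[(P2)] If $a\in\XX$ and $0<2t\le\sigma\le4$, then $\BB(a,\sigma)$ contains $\sim(\sigma/t)^\alpha$ disjoint balls of radius $t$ centered in $\XX$.
\end{enumerate}
For (P1), the balls of radius $t/2$ about the points are disjoint and lie in a ball of radius $2\sigma$. For (P2), take as centers a maximal subset of $\XX\cap\BB(a,\sigma/2)$ with mutual distances greater than $2t$. The balls of radius $2t$ about them cover $\XX\cap\BB(a,\sigma/2)$, which bounds their number from below, and (P1) bounds it from above. In particular, $|V_J|\ls\eta^{-\alpha}$ always.

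\begin{lemma}\label{lem:cells}
Suppose that $\XX\subseteq\BB(\D',r_J)$. Then every cell $C$ satisfies
\[
\XX\cap\BB(v(C),r(C)/4)\subseteq\XX\cap C\subseteq\BB(v(C),2r(C)).
\]
Consequently $\mu(C)\sim r(C)^\alpha$, $N(C)\sim(r(C)/\eta)^\alpha$, and $C$ has $\ls1$ children.
\end{lemma}

\begin{proof}
Let $x\in\XX$, and let $v_j$ be the center of its cell of level $j$. Maximality of $V_j$ gives $\rho(x,v_J)\le2r_J$ and $\rho(v_{j+1},v_j)\le r_j$. By downward induction, $\rho(x,v_j)\le2r_j$.

Now let $v\in V_j$ and $\rho(x,v)\le r_j/4$. If $j=J$, then $v$ is the nearest point of $V_J$ to $x$. If $j<J$, then $\rho(v_{j+1},v)\le2r_{j+1}+r_j/4=r_j/2$, so every other point of $V_j$ is farther from $v_{j+1}$ than $v$ is. In both cases $v_j=v$. The remaining claims follow by comparing measures.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\ell\ge1$, $0<\delta<1$, and $M\gs\eta^{-\alpha}(\ell+\log(2/(\eta\delta)))$. With probability at least $1-\delta\eta^\alpha/2$, we have $\XX\subseteq\BB(\D',r_J)$ and every finest cell contains at least $\ell$ points of $\D''$.
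\end{lemma}

\begin{proof}
By (P1), $\XX$ is covered by $\ls\eta^{-\alpha}$ balls of radius $r_J/2$ centered in $\XX$. Each is missed by $\D'$ with probability at most $\exp(-cM\eta^\alpha)$. If none is missed, the first claim holds. Given such a $\D'$, Lemma~\ref{lem:cells} shows that the number of points of $\D''$ in a finest cell is binomial with mean at least $cM\eta^\alpha\ge2\ell$. By Chernoff's bound, it is less than half its mean with probability at most $\exp(-cM\eta^\alpha)$. A union bound finishes the proof.
\end{proof}

In the next two subsections we work in the following \textbf{ideal model}. We condition on a set $\D'$ with $\XX\subseteq\BB(\D',r_J)$, so that the cells are fixed and \eqref{eq:G} holds. We also extend $\D''$ to an infinite independent sample. The labeled points falling in disjoint cells then form independent i.i.d.\ sequences with the corresponding conditional laws. On the event of Lemma~\ref{lem:sample}, with $\ell=1$ or $\ell\ge(h+1)b$ respectively, the two algorithms run exactly as in the ideal model. Note that every $y\in\G$ is within $\eps+2r_J\le3\eps$ of the center of its finest cell.

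\subsection{Exact separation}

Let $\T$ be the set of cells split by Algorithm~\ref{alg:one}. For $C\in\T$, let $C^*$ be the neighbor that caused the split. Then $r(C^*)\le r(C)$, and $r(C)>\eta/100$ because $C$ is not finest. Lemma~\ref{lem:cells} gives
\begin{equation}\label{eq:near}
\rho(x,y)\le8r(C)+1.1\eta<118\,r(C),\qquad x\in\XX\cap C,\quad y\in\XX\cap C^*.
\end{equation}
Let $\T_0=\{C\in\T:r(C^*)\ge r(C)/8\}$. These splits are caused by a cell of comparable size, and can be charged to a remainder at that scale. The next lemma shows that they pay for all the other splits.

\begin{lemma}\label{lem:closure}
We have $|\T|\ls|\T_0|$.
\end{lemma}

\begin{proof}
Fix $C\in\T$ and put $C_0=C$. Given $C_i\in\T$, stop if $C_i^*$ has level $j_0$, and otherwise let $C_{i+1}$ be the parent of $C_i^*$. Then $C_{i+1}$ was split before $C_i$. So the terms are distinct and the sequence ends. Its last term has level $j_0$ and belongs to $\T_0$. By the definitions and \eqref{eq:near},
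\begin{equation}\label{eq:chain}
\rho(v(C_i),v(C_{i+1}))\le126\,r(C_i),\qquad
r(C_{i+1})\le\begin{cases}8r(C_i),&C_i\in\T_0,\\ r(C_i)/8,&C_i\notin\T_0.\end{cases}
\end{equation}
Let $T$ be the first index such that
\begin{equation}\label{eq:T}
\sum_{i\le T,\ C_i\in\T_0}r(C_i)\ge r(C).
\end{equation}
It exists because the last term alone contributes $r_{j_0}\ge r(C)$. If $i<T$ and $C_i\in\T_0$, then $r(C_i)<r(C)$, and hence $r(C_i)\le r(C)/8$. By \eqref{eq:chain} and induction, $r(C_i)\le r(C)$ for all $i\le T$.

Let $a_0$ and $a_1$ be the sums of $r(C_i)$ over $i<T$ with $C_i\in\T_0$ and $C_i\notin\T_0$, respectively. Then $a_0<r(C)$, and \eqref{eq:chain} gives $a_0+a_1\le r(C)+8a_0+a_1/8$. It follows that $a_0+a_1\le11r(C)$. Thus $\rho(v(C_i),v(C))\le1400\,r(C)$ for $i\le T$, and \eqref{eq:T} implies
\[
1\le\sum\Big\{\frac{r(C')}{r(C)}:\ C'\in\T_0,\ r(C')\le r(C),\ \rho(v(C'),v(C))\le1400\,r(C)\Big\}.
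\]
We sum this over $C\in\T$. By (P1), a fixed $C'$ occurs for $\ls1$ cells $C$ of each level. Its total contribution is therefore $\ls\sum_{i\ge0}8^{-i}\ls1$.
\end{proof}

The following lemma shows that one seed is enough for a whole piece, whatever its shape.

\begin{lemma}\label{lem:piece}
Let $P$ be a piece of $\bS_{k,\eta}$. Let $\mathcal N$ consist of the finest cells that meet $P$, together with their neighbors in $\Gamma$. All cells of $\mathcal N$ have representatives in class $k$, and $\hat f$ is constant on their union. If this constant is $k$, then $\G\cap\BB(P,\eps)\subseteq\G_k$. This is the case if some cell of $\mathcal N$ contains a seed.
\end{lemma}

\begin{proof}
The representative of a cell of $\mathcal N$ is within $1.1\eta+4\eps<2\eta$ of a point of $P$, so it is in class $k$. Points of $P$ at distance at most $\eta$ lie in equal or neighboring finest cells, so $\mathcal N$ is connected in $\Gamma$. If step 2 is skipped, $\hat f$ is therefore constant on $\mathcal N$. Otherwise, suppose that $\hat f$ differs on two neighbors in $\mathcal N$. They lie in neighboring cells of the final partition with different labels. By the stopping rule, both of these cells are finest. Then both belong to $\mathcal N$ and have label $k$, a contradiction.

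Suppose that the constant is $k$. Let $x\in\G\cap\BB(P,\eps)$, and let $y\in\G$ with $\rho(x,y)<\eta$. Choose $p\in P$ with $\rho(x,p)\le2\eps$. The centers of the finest cells of $y$ and $p$ are at most $3\eps+\eta+2\eps+2\eps<1.1\eta$ apart. So the cell of $y$ is in $\mathcal N$, and $\hat f(y)=k$. Thus $x\in\G_k$.

Finally, a seed represents every cell of level at least $j_0$ that contains it. Hence $\hat f=f$ at every seed, and a seed in a cell of $\mathcal N$ is in class $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first count queries in the ideal model. Every finest cell meets $\XX$, and those meeting one piece of $\XX$ are connected in $\Gamma$. So $\Gamma$ has at most $L_\eta$ components. Since cells have $\ls1$ children, there are $\ls m$ seeds, and Lemma~\ref{lem:closure} gives $Q\ls L_\eta+m+|\T_0|$.

Fix $j<J$ and a remainder $E$ at scale $100r_j$. If $C\in\T_0$ has level $j$, then $z(C)$ and $z(C^*)$ are in different classes. By \eqref{eq:near}, one of them is in $E$. By \eqref{eq:near} and (P1), a given cell equals $C$ or $C^*$ for $\ls1$ such cells $C$. Hence the expected number of cells of level $j$ in $\T_0$ is at most a constant times
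\[
\sum_{C'}\Prob(z(C')\in E)=\sum_{C'}\frac{\mu(E\cap C')}{\mu(C')}\ls\frac{\mu(E)}{r_j^\alpha},
\]
where $C'$ runs over all cells of levels $j$ and $j+1$. We take the infimum over $E$. Since $\omega_*$ is nondecreasing and $100r_j>\eta$,
\[
\EE|\T_0|\ls\sum_{j<J}\frac{\omega_*(100r_j)}{r_j^\alpha}
\ls\sum_{j<J}\int_{100r_j}^{800r_j}\frac{\omega_*(r)}{r^{\alpha}}\frac{dr}r
\le\int_\eta^\infty\frac{\omega_*(r)}{r^{\alpha}}\frac{dr}r.
\]
Only representatives of finest cells are ever queried, so $Q\le|V_J|\ls\eta^{-\alpha}$ always. The exceptional event of Lemma~\ref{lem:sample} thus adds $\ls1$ to $\EE Q$. This proves \eqref{eq:Q1}.

(a) If $j_0=J$, every finest cell contains a seed, and Lemma~\ref{lem:piece} applies to every piece. Otherwise there are at least $m$ cells $C$ of level $j_0$, so each has measure $\ls1/m$. A piece $P$ then contains no seed with probability
\[
\prod_C\Big(1-\frac{\mu(P\cap C)}{\mu(C)}\Big)\le\exp(-cm\mu(P)).
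\]
At most $1/\beta$ pieces have measure at least $\beta$. By the choice of $m$, all of them contain seeds with probability at least $1-\delta/2$. Lemmas~\ref{lem:sample} and~\ref{lem:piece} give the first claim, and hence the left inclusion in \eqref{eq:incl}. A point $x\in\G_k$ is within $\eps$ of a point of $\XX$. If that point is in $\bS_{l,\eta}$, then $x\in\G_l$, so $l=k$. This gives the right inclusion.

(b) The set $\bR_\eta$ consists of the $x\in\XX$ such that $f$ is not constant on $\{y\in\XX:\rho(x,y)<2\eta\}$. It is relatively open in the support and has measure zero, so it is empty. Representatives of neighboring finest cells are less than $2\eta$ apart, and therefore have the same label. Hence step 1 makes one query in each component of $\Gamma$, step 2 is skipped, and $\hat f=f$ at all representatives. Lemma~\ref{lem:piece} gives $\G\cap\BB(\XX_k,\eps)\subseteq\G_k$. The left sides cover $\G$, and the right sides are disjoint subsets of $\G$, so equality holds.
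\end{proof}

\subsection{Noisy labels}

Call a cell $C$ \textbf{pure of class} $k$ if $\XX\cap C\subseteq\bS_{k,\eta}$. In the ideal model, the votes $W_{U,i}$ are defined for all $i\ge0$ and are independent. For the analysis, we run the test on every cell, with independent random choices, whether or not the algorithm reaches that cell.

We recall the Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{Ma}. The empirical distribution function of $b$ i.i.d.\ real random variables is at uniform distance at least $u$ from the true one with probability at most $2e^{-2bu^2}$. Take $u=\tau/4$. Outside an event of probability $2e^{-17/8}<1/4$, all label frequencies in a block differ from their means by less than $\tau/2$. So each vote of a pure finest cell equals its class with probability at least $3/4$.

If $C$ is accepted with label $k$, let $e(C)$ be the number of pure finest cells in $C$ whose class is not $k$. If $C$ is rejected, let $e(C)=0$. We say that a pure cell \textbf{fails} if it is not accepted with its own class as label.

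\begin{lemma}\label{lem:test}
Every cell satisfies $\EE\,e(C)\le s(C)$. A pure cell fails with probability $\ls N(C)^{-2}$.
\end{lemma}

\begin{proof}
Write $s=s(C)$ and $N=N(C)$. Condition on step 1, which fixes $k$ and is independent of the randomness used in step 2. Let $w$ be the number of pure finest cells in $C$ of class other than $k$. Call such a cell $U$ \emph{blocking} if the votes for $k$ never get ahead in $W_{U,1},W_{U,2},\dots$. A simple random walk that starts at $0$ and steps up with probability at most $1/4$ becomes positive with probability at most $1/3$. So the $w$ cells are blocking independently, each with probability at least $2/3$.

For $C$ to be accepted, the $s$ chosen cells must miss all the blocking ones. They miss a given set of $i$ cells with probability at most $(1-s/N)^i$. Thus the conditional expectation of $e(C)$ is at most
\[
w\Big(1-\frac{2s}{3N}\Big)^w\le w\exp\Big(-\frac{2sw}{3N}\Big)\le\frac Ns\le s.
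\]

Now let $C$ be pure. By Hoeffding's inequality, step 1 gives a wrong $k$ with probability at most $e^{-s/8}$. Suppose that $k$ is right, and run step 2 without its two limits. If a chosen cell needs more than $h$ votes, then at most half of its first $h$ votes are right. This has probability at most $e^{-h/8}$.

Count $+1$ for each right vote read and $-1$ for each wrong one, and continue with terms $+1$ after step 2 has ended. The sum first reaches $s$ exactly when step 2 ends, and each term has conditional mean at least $1/2$. By the Azuma--Hoeffding inequality, the sum of the first $4s$ terms is less than $s$ with probability at most $e^{-s/8}$.

Altogether, $C$ fails with probability at most $2e^{-s/8}+se^{-h/8}$. Since $e^{-h/8}\le(2|V_J|)^{-5/2}\ls s^{-5}$, this is $\ls s^{-4}\le N^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
We have $(h+1)b\ls\tau^{-2}\log(2/\eta)$. By Lemma~\ref{lem:sample}, we may work in the ideal model at the cost of an event of probability at most $\eta^\alpha$. This does not affect the stated bounds.

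Let $\mathcal I$ be the set of cells that are not pure. Let $\mathcal W$ be the set of pure cells that have no pure parent; these are disjoint. Put
\[
\Sigma=\sum_{C\in\mathcal I\cup\mathcal W}s(C).
\]
Let $C\in\mathcal I$ have level $j$. Then $\XX\cap C$ has diameter at most $4r_j$, and it meets either two classes or $\bR_\eta$. In both cases, each of its points is less than $4r_j+2\eta$ away from a point of another class. Since $\eta<800r_j$, it follows that $\XX\cap C\subseteq\bR_{1000r_j}$. So there are $\ls\omega(1000r_j)r_j^{-\alpha}$ such cells. Each member of $\mathcal W$ is the root or a child of a member of $\mathcal I$. Comparing the sum with an integral as before, we obtain
\begin{equation}\label{eq:Sigma}
\eta^{-\alpha/2}\ls s(\MM)\le\Sigma\ls\eta^{-\alpha/2}+\sum_{j\le J}\frac{\omega(1000r_j)}{r_j^\alpha}\Big(\frac{r_j}\eta\Big)^{\alpha/2}\ls\eta^{-\alpha/2}D(\eta).
\end{equation}
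Let $Z$ be the sum of $N(C)$ over the cells $C\in\mathcal W$ that fail. Tests of disjoint cells are independent, so Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:Z}
\EE Z\ls|\mathcal W|\le\Sigma,\qquad \operatorname{Var}Z\ls|\mathcal W|\le\Sigma.
\end{equation}

We now count the queries. A test of $C$ reads at most $5s(C)$ votes. Each cell reached by the algorithm is in $\mathcal I\cup\mathcal W$, or descends from a cell of $\mathcal W$ that fails. By Lemma~\ref{lem:cells}, the sum of $s(C')$ over the descendants $C'$ of any cell $C$ is
\[
\ls\sum_{j\le J}N(C)(\eta/r_j)^{\alpha}(r_j/\eta)^{\alpha/2}\ls N(C).
\]
So the number of queries is $\ls b(\Sigma+Z)$. By Chebyshev's inequality, $\Prob(Z>\EE Z+\Sigma)\ls1/\Sigma$. The query bound follows from \eqref{eq:Sigma} and \eqref{eq:Z}.

To estimate the error, call a finest cell \emph{good} if it is pure and $\hat f$ equals its class on it. Any pure finest cell lies in some $C\in\mathcal W$. Either it receives its label from an accepted cell of $\mathcal I$, or the algorithm reaches $C$. In the second case it is good unless $C$ fails. So the number of finest cells that are not good is at most
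\[
|\mathcal I|+\sum_{C\in\mathcal I}e(C)+Z.
\]
By Lemma~\ref{lem:test} and \eqref{eq:Z}, this has expectation $\ls\Sigma$.

Let $x\in\XX_k\setminus\G_k$. There is $y\in\G$ with $\rho(x,y)<\eta$ and $l=\hat f(y)\ne k$. The center $v$ of the finest cell of $y$ satisfies $\rho(x,v)<2\eta$. Thus $v\notin\bS_{l,\eta}$, and this cell is not good. Hence $\bigcup_k(\XX_k\setminus\G_k)$ is covered by the balls of radius $2\eta$ about the centers of the cells that are not good. We conclude that $\EE\,\err\ls\eta^\alpha\Sigma\ls\eta^{\alpha/2}D(\eta)$. The bound on the F-score follows from \eqref{eq:F}.
\end{proof}

\subsection{Minimax rates}

For the lower bound we hide small balls at all scales at once. The following standard lemma (cf.\ \cite{To}) controls the overlap that each ball creates.

\begin{lemma}\label{lem:thin}
Let $x\in\XX$, $t>0$ and $0<\gamma\le1$. There is $u\in[t/2,t]$ such that
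\[
\mu\{y:|\rho(x,y)-u|\le r\}\ls t^{\alpha-\gamma}r^\gamma+r^\alpha,\qquad r>0.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the image under $\rho(x,\cdot)$ of the restriction of $\mu$ to $\BB(x,2t)$. By the Hardy--Littlewood weak type inequality, the set of $u$ with $\sup_{r>0}\nu([u-r,u+r])/(2r)>\lambda$ has length at most $3\nu(\mathbb R)/\lambda$. For $\lambda=12\nu(\mathbb R)/t\ls t^{\alpha-1}$, it therefore misses some $u\in[t/2,t]$. If $r\le t$, the set in the lemma lies in $\BB(x,2t)$ and has measure $\ls t^{\alpha-1}r\le t^{\alpha-\gamma}r^\gamma$. If $r>t$, it lies in $\BB(x,2r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\psi(\eta)$ be $\eta^{\gamma-\alpha}$, $\eta^{-\alpha/2}\log(2/\eta)$, or $\eta^{-\alpha/2}$ in the three cases of \eqref{eq:rates}. This function is continuous and tends to infinity as $\eta\to0$. If $\psi(\eta)\sim q$, then $\eta^\alpha\psi(\eta)$ has the order of the right side of \eqref{eq:rates}.

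\emph{Upper bound.} If $\omega(r)\le Ar^\gamma$, then $\eta^{-\alpha/2}D(\eta)\ls\psi(\eta)$; here we use $\omega\le1$ for $r\ge1$. Choose $\eta$ with $\psi(\eta)=cq$, where $c$ is so small that the query bound of Theorem~\ref{thm:noisy} is at most $Q$. Run Algorithm~\ref{alg:two}, and stop it with an arbitrary output if it asks for more than $Q$ labels. Since $\hat f=k$ on $\G_k$, the risk is $\ls\eta^\alpha\psi(\eta)+\eta^{\alpha/2}\ls\eta^\alpha\psi(\eta)$.

\emph{A family of labelings.} Fix $x_0\in\XX$ and $0<\theta<1/3$ with $\kappa_1(3\theta)^\alpha<\kappa_2$. By detectability, for each $j\ge0$ there is $a_j\in\XX$ with $3\theta^{j+1}<\rho(a_j,x_0)\le\theta^j$. The balls $\BB(a_j,\theta^{j+1})$ lie in the disjoint annuli $\{y:2\theta^{j+1}<\rho(x_0,y)\le2\theta^j\}$. Put
\[
\sigma_j=\tfrac12\theta^{1+j\alpha/\gamma},\qquad t_j=\tfrac12\sqrt{\sigma_j\eta},
\]
where $\eta\le\sigma_0$. Then $\theta^{j\alpha}\sim\sigma_j^\gamma$. We use only the indices $j$ with $\sigma_j\ge\eta$.

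By (P2), $\BB(a_j,\theta^{j+1})$ contains $\sim\sigma_j^{\gamma-\alpha}$ disjoint balls of radius $\sigma_j$ centered in $\XX$, which we call \emph{rooms}. Each room contains $\sim(\sigma_j/\eta)^{\alpha/2}$ disjoint balls of radius $t_j$ centered in $\XX$. We shrink each of these to the radius given by Lemma~\ref{lem:thin}, and call the result a \emph{site}. If a site $B$ is one of $n$ sites in its room, and $\Lambda$ is the total number of sites, then
\begin{equation}\label{eq:sites}
\mu(B)\sim\eta^\alpha n,\qquad
\Lambda\sim\eta^{-\alpha/2}\sum_{\sigma_j\ge\eta}\sigma_j^{\gamma-\alpha/2}\sim\psi(\eta).
\end{equation}
Select at most one site in each room. Let $f=2$ on the selected sites and $f=1$ elsewhere.

We claim that $\omega(r)\ls r^\gamma$ for every selection. It suffices to treat $r\le1$. If $y\in\bR_r$, there are $y'$ with $\rho(y,y')<2r$ and a selected site $\BB(x,u)$ that contains exactly one of $y,y'$. So $y$ is within $2r$ of this site, and $|\rho(x,y)-u|\le2r$. The points $y$ that arise from rooms with $\sigma_j\le r$ lie in $\BB(x_0,cr^{\gamma/\alpha}+2r)$, which has measure $\ls r^\gamma$. By Lemma~\ref{lem:thin} and $\gamma<\alpha$, the other rooms contribute at most a constant times
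\[
\sum_{\sigma_j>r,\ \sigma_j\ge\eta}\sigma_j^{\gamma-\alpha}\big(t_j^{\alpha-\gamma}r^\gamma+r^\alpha\big)
\le r^\gamma\sum_{\sigma_j\ge\eta}\Big(\frac\eta{\sigma_j}\Big)^{(\alpha-\gamma)/2}
+r^\gamma\sum_{\sigma_j>r}\Big(\frac r{\sigma_j}\Big)^{\alpha-\gamma}\ls r^\gamma.
\]
These constants do not involve $A$ or $\eta$. So all these labelings are admissible when $A$ is large enough.

\emph{The average risk.} Independently for each room, select no site with probability $1/2$, and otherwise select one uniformly. The oracle answers in $\{1,2\}$, and is right with probability $(1+\tau)/2$, independently at each query. Fix a procedure with budget $Q$ that knows $\mu$ and may query any points. This includes procedures that use a sample, since the sample can be simulated.

Let $B$ be one of the $n$ sites of a room, and let $T_B$ be the number of queries in $B$. Condition on the selections in the other rooms. Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the run when this room is empty and when $B$ is selected, respectively. Let $\EE_0$ be the expectation under $\mathsf P_0$. We claim that the total variation distance $\Delta$ between these laws satisfies
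\begin{equation}\label{eq:tv}
\Delta^2\le4\tau^2\,\EE_0T_B.
\end{equation}
If $\tau\le1/2$, the chain rule shows that the Kullback--Leibler divergence $\mathrm{KL}(\mathsf P_0\|\mathsf P_1)$ is $\tau\log\frac{1+\tau}{1-\tau}\cdot\EE_0T_B\le4\tau^2\EE_0T_B$, and Pinsker's inequality gives \eqref{eq:tv}. If $\tau>1/2$, we couple the two runs so that they agree until the first query in $B$. Then $\Delta^2\le\Delta\le\mathsf P_0(T_B\ge1)\le4\tau^2\EE_0T_B$.

Let $H$ be the event that $\hat f=2$ on at least half of the measure of $B$. The error in $B$ is at least $\mu(B)/2$ on $H$ under $\mathsf P_0$, and on $H^c$ under $\mathsf P_1$. Moreover,
\[
\mathsf P_0(H)+\mathsf P_1(H^c)\ge1-\Delta\ge\frac{1-\Delta^2}2.
\]
Both states of the room have prior probability at least $1/(2n)$. By \eqref{eq:sites} and \eqref{eq:tv}, the conditional expected error in $B$ is at least
\[
\frac{\mu(B)}{8n}(1-\Delta^2)\ge c\eta^\alpha(1-\Delta^2)\ge c\eta^\alpha\big(1-4\tau^2\EE_0T_B\big).
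\]
The room is empty with probability $1/2$, so the average of $\EE_0T_B$ over the other rooms is at most $2\EE T_B$. The sites are disjoint, and $\sum_BT_B\le Q$. Summing over all sites gives
\[
\mathcal E(Q)\ge c\eta^\alpha(\Lambda-8\tau^2Q).
\]
For large $q$, \eqref{eq:sites} allows us to choose $\eta\le\sigma_0$ with $\psi(\eta)\sim q$ and $\Lambda\ge16q$. Then $\mathcal E(Q)\gs\eta^\alpha\psi(\eta)$, which completes the proof.
\end{proof}

\section{Conclusions}

The separation of supports extends to classes that touch, in any compact metric space with a detectable measure. The smallness condition of \cite{MO} on the overlap is replaced by a price in labels, and the order of the unlabeled sample size stays the same. Under noise, the square root rule attains the minimax error in all three regimes of \eqref{eq:rates}.

Some questions remain. Theorem~\ref{thm:exact} assumes exact labels, and we have shown its query bound to be sharp only on cubes. Our constants grow exponentially with $\alpha$, and we have not tested the algorithms on data. It would also be interesting to know the minimax rates for measures whose dimension varies from one class to another.

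\end{document}
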